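# Lower Bounds for Computing the Critical Values of a Polynomial by Gröbner Bases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $f\in\mathbb{Q}[X_1,\ldots,X_n]$ of degree $D$. The global optimization algorithm implemented by Safey El Din finds the critical values of $f$ by computing a Gröbner basis of $\langle f-T,\frac{\partial f}{\partial X_1},\ldots,\frac{\partial f}{\partial X_n}\rangle$ and keeping its univariate element $Q_f(T)$. This step costs $D^{\mathcal{O}(n)}$ when $f$ has finitely many complex critical points. We give two lower bounds for the general case.

First, deciding whether a polynomial belongs to its own gradient ideal is EXPSPACE-complete, already for cubics such that $Q_f$ is $T$ or $T^2$. Deciding whether the global minimum is a simple root of $Q_f$ is EXPSPACE-hard for quartic sums of squares with a single real critical point.

Second, for all $D\ge3$ and $n\ge r\ge r_0$, where $r_0$ is an absolute constant, we construct a polynomial whose complex critical locus has dimension at most $r$ and for which the Gröbner basis has at least $D^{n2^{r/4000}}$ elements. This holds for every monomial ordering and in every system of coordinates. When $D$ is even, the polynomial can be taken strongly convex.

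**Categories and Subject Descriptors:** I.1.2 [Symbolic and Algebraic Manipulation]: Algorithms; F.2.2 [Analysis of Algorithms and Problem Complexity]; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Global optimization, critical values, gradient ideal, Gröbner bases, lower bounds

## 1. INTRODUCTION

For $f\in\mathbb{Q}[X_1,\ldots,X_n]$ of degree $D$, let $J(f)$ be the ideal generated by the partial derivatives of $f$. We study the cost of computing the monic generator $Q_f$ of $(\langle f-T\rangle+J(f))\cap\mathbb{Q}[T]$. We call $Q_f$ the *eliminant* of $f$. Its roots are the complex critical values of $f$.

**Motivation and description of the problem.** In [15], Safey El Din computes the global optimum of $f$ by listing its critical values and asymptotic critical values, and then selecting the right one by emptiness tests. His routine CRITICALVALUES extracts $Q_f$ from a Gröbner basis.

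When the critical locus is finite, this routine runs within $D^{\mathcal{O}(n)}$ arithmetic operations (see [8] and [15, Section 5]). To get that bound for every $f$, Section 5 of [15] replaces the routine by an infinitesimal deformation. The implementation keeps the original routine, which was faster in experiments [15, Section 6].

One may therefore hope that the deformation is needed only for the analysis. Gradient ideals are special, and the output is small: by the Briançon–Skoda theorem, $Q_f$ has degree at most $nD^n$. This raises two questions. Can some algorithm compute $Q_f$ in singly exponential time? And how far can the finiteness assumption be relaxed if one keeps the Gröbner basis?

**Main results.** The answer to the first question is negative in the bit model, unless EXPTIME = EXPSPACE. Theorem 4 encodes any ideal membership problem in $m$ variables as a question "$f\in J(f)$?" in $m+8$ variables. From the same construction we obtain Theorem 5:

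*Deciding whether $f\in J(f)$ is EXPSPACE-complete, even for cubics with $Q_f\in\{T,T^2\}$. It is also EXPSPACE-complete to distinguish $Q_f=T(T+\frac14)$ from $Q_f=T^2(T+\frac14)$ when $f$ is a coercive quartic sum of squares whose only real critical point is a non-degenerate zero at the origin.*

Both degrees are optimal, since the quadratic case is linear algebra and a cubic is unbounded below. The hardness comes from the multiplicities alone. In contrast, deciding whether a given rational number is a root of $Q_f$ is a feasibility problem and lies in PSPACE [4]. The multiplicities never exceed $n$, and Theorem 5 also shows that approximating them within a factor $n^{1-\varepsilon}$ is EXPSPACE-hard for each fixed $0<\varepsilon<1$.

The second question is addressed, without any complexity assumption, by Theorem 6:

*There is a constant $r_0$ such that, for all $D\ge3$ and $n\ge r\ge r_0$, some polynomial $f$ of degree $D$ in $n$ variables has a critical locus of dimension at most $r$, while every Gröbner basis of $\langle f-T\rangle+J(f)$ has at least $D^{n2^{r/4000}}$ elements. If $D$ is even, $f$ can be taken strongly convex.*

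The bound holds for every presentation of the quotient algebra. It therefore survives generic changes of coordinates, non-linear automorphisms and the addition of new variables. In particular, the bound $D^{\mathcal{O}(n)}$ fails for CRITICALVALUES as soon as the dimension of the critical locus is allowed to tend to infinity with $n$, however slowly.

**Related works.** Ideal membership is EXPSPACE-complete by the work of Mayr and Meyer [10] and Mayr [9]. The Mayr–Meyer construction was refined in [1, 17]. Huynh [7] used it to obtain Gröbner bases of doubly exponential degree and cardinality. Mayr and Ritscher [11] proved that the worst-case degree of a reduced Gröbner basis of an $r$-dimensional ideal generated in degree at most $D$ is $D^{n^{\Theta(1)}2^{\Theta(r)}}$. For gradient ideals of forms, Busé, Dimca, Schenck and Sticlaru [3] showed that the regularity can grow quadratically with the degree.

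In fixed coordinates, large Gröbner bases of gradient ideals follow from [7] by taking $f=\sum y_ig_i$. However, such an $f$ is unbounded and its eliminant always divides $T$. For an isolated singularity, Saito [16] showed that a germ belongs to its gradient ideal exactly when it is quasi-homogeneous in suitable coordinates. We know of no earlier EXPSPACE-hardness result for this property or for the eliminant, nor of a doubly exponential lower bound valid for all presentations of the quotient by a gradient ideal.

Several ingredients are borrowed.

- Non-zero nilpotent elements with zero differential go back to Reiffen [14]. The polynomial $\rho$ of Section 4, and the idea of identifying it with a given nilpotent, come from Gabber's non-reduced formally unramified algebra, as presented in [13].
- The reduction to three generators uses ideals of the shape studied by McCullough [12].
- Lemma 5 is a variant of the Mayr–Meyer counter.
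- Lemma 6 uses a truncation of Hartshorne's module with infinite-dimensional socle [6].

**Conclusions and perspectives.** The implemented algorithm of [15] is doubly exponential in the worst case, even on strongly convex quartics. Some replacement of CRITICALVALUES, such as the deformation of [15, Section 5], is thus necessary for a singly exponential bound. Our lower bounds concern the eliminant and the Gröbner basis, and do not apply to the computation of the optimum by other means.

In our examples that are bounded below, the difficulty is located at non-real critical points. We do not know whether the hardness result extends to convex quartics. We have not tried to optimize the constant $1/4000$.

**Plan of the paper.** Section 2 fixes the notation and states the known results we use. Section 3 realizes a given algebra inside the quotient by a gradient ideal. Section 4 contains the reduction from ideal membership. Section 5 proves the lower bound on Gröbner bases.

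## 2. PROPERTIES AND COMPUTATION OF THE ELIMINANT

**DEFINITION 1.** *The* critical locus *of $f$ is the zero set of $J(f)$ in $\mathbb{C}^n$. The* Jacobian algebra *of $f$ is $M(f)=\mathbb{Q}[X_1,\ldots,X_n]/J(f)$.*

The quotient of $\mathbb{Q}[X_1,\ldots,X_n,T]$ by $\langle f-T\rangle+J(f)$ is isomorphic to $M(f)$, and $Q_f$ is the minimal polynomial of the class of $f$ in $M(f)$. So $f\in J(f)$ if and only if $Q_f$ divides $T$. Adding to $f$ the square of a new variable changes neither $M(f)$ nor $Q_f$. We work with infima; the suprema of [15] are obtained by a change of sign.

**THEOREM 1.** [2] *If a germ $f$ of holomorphic function at a point of $\mathbb{C}^n$ vanishes at that point, then $f^n$ lies in the ideal generated by the partial derivatives of $f$.*

Hence each root of $Q_f$ has multiplicity at most $n$. There are fewer than $D^n$ critical values [15, Theorem 1], so $\deg Q_f\le nD^n$.

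In complexity statements, polynomials are given as lists of terms written in binary. Completeness refers to polynomial-time many-one reductions.

**THEOREM 2.** [10, 9] *Given $h,g_1,\ldots,g_p\in\mathbb{Q}[x_1,\ldots,x_m]$, deciding whether $h\in\langle g_1,\ldots,g_p\rangle$ is EXPSPACE-complete.*

**THEOREM 3.** (Schreyer; see [5, Theorem 15.10]) *Let $\mathfrak{b}$ be an ideal of a polynomial ring $P$ over a field. If $\mathfrak{b}$ has a Gröbner basis with $N$ elements, then $P/\mathfrak{b}$ has a free resolution whose $i$-th term has rank $\binom{N}{i}$.*

The ranks are obtained by iterating the cited theorem. At step $i$, the generators are indexed by sequences $j_1<\cdots<j_i$, and their leading terms lie in the component indexed by $j_1<\cdots<j_{i-1}$. The pairs with the same leading component index the generators at step $i+1$.

**REMARK 1.** A presentation of an algebra can be extended by an *auxiliary variable* $x'$ together with a *defining relation* $x'-\mu$, where $\mu$ is a non-constant monomial in the earlier variables. One may then replace $\mu$ by $x'$ in the original relations. Using products of two variables and repeated squaring, one obtains in polynomial time a presentation by relations of degree at most 2, in which prescribed non-constant monomials have become variables. This creates no constant terms.

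## 3. ENCODING AN ALGEBRA IN A GRADIENT IDEAL

In this section, $A=\mathbb{Q}[x_1,\ldots,x_m]/\langle g_1,\ldots,g_p\rangle$ and $w\in\mathbb{Q}[x_1,\ldots,x_m]$.

**DEFINITION 2.** *The class of $w$ is* stationary *in $A$ if there exist $\eta_1,\ldots,\eta_p\in A$ such that*

$$\frac{\partial w}{\partial x_j}+\sum_{i=1}^p\eta_i\frac{\partial g_i}{\partial x_j}=0\quad\text{in }A,\qquad j=1,\ldots,m.\tag{1}$$

By the conormal sequence [5, Proposition 16.3], this means that $dw=0$ in the module of Kähler differentials $\Omega_{A/\mathbb{Q}}$. The notion is therefore independent of the presentation of $A$ and of the representative $w$.

**LEMMA 1.** *Let $w$ be stationary in $A$ and let $f=w+\sum_{i=1}^py_ig_i$. There are algebra homomorphisms $A\to M(f)\to A$ whose composition is the identity, and the first one sends $w$ to $f$. In particular, $Q_f$ is the minimal polynomial of $w$ in $A$.*

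PROOF. The ideal $J(f)$ is generated by the $g_i$ and by the polynomials $\frac{\partial w}{\partial x_j}+\sum_iy_i\frac{\partial g_i}{\partial x_j}$. So $x_j\mapsto x_j$ defines the first map, and $f\equiv w$ modulo $J(f)$. By (1), the substitution $y_i\mapsto\eta_i$ defines the second map. $\square$

The next lemma replaces this Lagrangian by a quartic whose minimization is trivial.

**LEMMA 2.** *Suppose that the $g_i$ have degree at most 2 and no constant term. Suppose that $w=x_1^2+\cdots+x_a^2$ is stationary in $A$, with minimal polynomial $P$. Let $x_0,s,u,y_0,\ldots,y_p,z_0,\ldots,z_p$ be new variables. Put $g_0=x_0^2+x_{a+1}^2+\cdots+x_m^2$ and*

$$F=w+\sum_{i=0}^p\Big((g_i+y_i-sz_i)^2+(z_i+sy_i)^2\Big)+(1+s^2)(s^2+u^2+g_0).$$

*Then $F$ is a coercive quartic sum of squares. Its only real critical point is the origin, where it vanishes and has a positive definite Hessian. Moreover, $Q_F=\operatorname{lcm}\big(P,\,T(T+\frac14)\big)$.*

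PROOF. Expanding the last product shows that $F$ is a sum of squares.

On real points, $F\ge s^2+u^2+\sum_{j=0}^m x_j^2$, and the $i$-th summand equals $|g_i+(1+\sqrt{-1}\,s)(y_i+\sqrt{-1}\,z_i)|^2$. So a bound on $F$ bounds first $x,s,u$ and then $y,z$. Hence $F$ is coercive.

The lowest-order part of $F$ at the origin is $s^2+u^2+\sum_jx_j^2+\sum_i\big((\ell_i+y_i)^2+z_i^2\big)$, where $\ell_i$ is the linear part of $g_i$. This form is positive definite.

*Splitting $M(F)$.* Put $\theta=1+s^2$ and $L_i=g_i+y_i-sz_i$. Then

$$F=w+\sum_ig_i(g_i+2y_i-2sz_i)+\theta\Big(s^2+u^2+g_0+\sum_i(y_i^2+z_i^2)\Big).$$

Differentiating with respect to $y_i$, $z_i$, $u$, $x_j$ and $s$, we see that $M(F)$ is defined by the relations

$$\theta y_i=-g_i,\qquad\theta z_i=sg_i,\qquad\theta u=0,\tag{2}$$

$$\frac{\partial w}{\partial x_j}+\theta\frac{\partial g_0}{\partial x_j}+2\sum_iL_i\frac{\partial g_i}{\partial x_j}=0,\tag{3}$$

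$$s(1+2s^2+u^2+g_0)+\sum_i(sy_i^2+sz_i^2-g_iz_i)=0.\tag{4}$$

By (2), $\theta L_i=\theta g_i-g_i-s^2g_i=0$. It follows that

$$\theta(sy_i^2+sz_i^2-g_iz_i)=-sg_iL_i=s\,y_i\,\theta L_i=0.$$

Multiply (4) by $s\theta$, and use $\theta u=0$, $s^2=\theta-1$ and $g_0=-\theta y_0$. This gives

$$\theta(\theta-1)(2\theta-1-\theta y_0)=0.$$

So $\theta=c\,\theta^2$ for some $c\in M(F)$, and $c\,\theta$ is idempotent. Therefore $M(F)=R_0\times R_1$, where $R_0=M(F)/\langle\theta\rangle$ and $\theta$ is invertible in $R_1$.

*The factor $R_1$.* Here $u=0$ and $L_i=0$. Then (3) gives $x_j=0$ for all $j$. Hence $g_i=0$, and (2) gives $y_i=z_i=0$. Relation (4) becomes $s(1+2s^2)=0$.

Conversely, the three points obtained in this way are critical and satisfy $\theta\ne0$. So $R_1=\mathbb{Q}[s]/\langle s(1+2s^2)\rangle$. In this ring $F=s^2(1+s^2)$, whose minimal polynomial is $T(T+\frac14)$. Since $\theta$ has no real zero, the origin is the only real critical point of $F$.

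*The factor $R_0$.* Let $A'=A[x_0]/\langle g_0\rangle$. It is a free $A$-module of rank 2, so $w$ has minimal polynomial $P$ in $A'$. By (2), all the $g_i$ vanish in $R_0$. We thus have a homomorphism $A'\to R_0$, and it sends $w$ to $F$.

To see that it is injective, put $\eta_0=0$ and consider the substitution

$$x_j\mapsto x_j,\quad s\mapsto\sqrt{-1},\quad u\mapsto1,\quad y_i\mapsto\eta_i/4,\quad z_i\mapsto\sqrt{-1}\,\eta_i/4,$$

with values in $A'\otimes\mathbb{C}$. It sends $\theta$, $g_i$ and $y_i^2+z_i^2$ to 0, and $L_i$ to $\eta_i/2$. So (2) and (4) hold, and (3) follows from (1). The resulting composition $A'\to R_0\to A'\otimes\mathbb{C}$ is the natural inclusion.

Hence $F$ has minimal polynomial $P$ in $R_0$, and the formula for $Q_F$ follows. $\square$

## 4. THE REDUCTION

To use Section 3, we need a stationary element whose vanishing is hard to decide.

Let $h,g_1,\ldots,g_p\in\mathbb{Q}[x_1,\ldots,x_m]$. Repeating a generator if necessary, assume $p\ge2$. With new variables $t_1,t_2,v_1,v_2$, put

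$$G=\sum_{i=1}^pg_i\,t_1^{i-1}t_2^{p-i},\qquad H=(t_1t_2)^{p-1}h,\qquad\rho=v_1^2v_2^2+v_1^6+v_2^6,$$

$$\mathfrak{a}_0=\langle t_1^p,\,t_2^p,\,G,\,H-\rho\rangle,\qquad\mathfrak{a}=\mathfrak{a}_0+\Big\langle\frac{\partial\rho}{\partial v_1},\frac{\partial\rho}{\partial v_2}\Big\rangle.$$

None of these six generators has a constant term.

**LEMMA 3.** *We have $\rho^2\in\mathfrak{a}_0$. If $h\in\langle g_1,\ldots,g_p\rangle$, then $\rho\in\mathfrak{a}_0$.*

*Conversely, suppose that $\rho$ is a polynomial combination of the six generators of $\mathfrak{a}$, in which $G$ has coefficient $q$. Then $h=\sum_ic_ig_i$ for some $c_i\in\mathbb{Q}[x_1,\ldots,x_m]$ of degree at most $\deg q$.*

PROOF. Let $\mathfrak{t}=\langle t_1^p,t_2^p\rangle$. Since $p\ge2$, both $H^2$ and $HG$ lie in $\mathfrak{t}$. In particular, $\rho^2\in\mathfrak{a}_0$.

For each $i$ we have $t_1^{p-i}t_2^{i-1}G\equiv(t_1t_2)^{p-1}g_i$ modulo $\mathfrak{t}$. So if $h\in\langle g_1,\ldots,g_p\rangle$, then $H\in\mathfrak{t}+\langle G\rangle$ and $\rho\in\mathfrak{a}_0$.

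For the converse, let $R=\mathbb{Q}[x_1,\ldots,x_m,t_1,t_2]$. Define an $R$-linear map $\lambda:R[v_1,v_2]\to R$ by

$$\lambda(v_1^2v_2^2)=3,\qquad\lambda(v_1^6)=\lambda(v_2^6)=-1,$$

and by $\lambda=0$ on all other monomials in $v_1,v_2$. Then $\lambda(\rho)=1$. Moreover, $\lambda$ vanishes on the multiples of $\rho^2$, whose terms have degree at least 8 in $v_1,v_2$.

Now multiply $\frac{\partial\rho}{\partial v_1}=2v_1v_2^2+6v_1^5$ by a monomial in $v_1,v_2$. The product involves one of the three monomials above only when the multiplier is $v_1$, and in that case its image is $6-6=0$. So $\lambda$ vanishes on the multiples of $\frac{\partial\rho}{\partial v_1}$. By symmetry, it vanishes on those of $\frac{\partial\rho}{\partial v_2}$.

Multiply the given expression of $\rho$ by $H+\rho$ and apply $\lambda$. The left-hand side becomes $H$. A multiple of $H-\rho$ becomes a multiple of $H^2-\rho^2$, which $\lambda$ sends to a multiple of $H^2$. Thus

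$$H\equiv\lambda\big((H+\rho)q\big)\,G\equiv\lambda(\rho q)\,G\pmod{\mathfrak{t}}.$$

Comparing the coefficients of $(t_1t_2)^{p-1}$ gives $h=\sum_ic_ig_i$, where $c_i$ is the coefficient of $t_1^{p-i}t_2^{i-1}$ in $\lambda(\rho q)$. Its degree is at most $\deg q$. $\square$

**THEOREM 4.** *Suppose that $h,g_1,\ldots,g_p$ have degree at most $d$. The polynomial*

$$f=\rho+y_0(H-\rho)+y_1t_1^p+y_2t_2^p+y_3G$$

*has $m+8$ variables and degree at most $\max(7,d+2p-1)$. Its eliminant is $T$ if $h\in\langle g_1,\ldots,g_p\rangle$, and $T^2$ otherwise. Every identity $f=\sum_jq_j\frac{\partial f}{\partial X_j}$ yields an identity $h=\sum_ic_ig_i$ with $\max\deg c_i\le\max\deg q_j$.*

PROOF. The origin is a critical point, so $Q_f\ne1$. The ideal $J(f)$ contains $\mathfrak{a}_0$, and $f\equiv\rho$ modulo $\mathfrak{a}_0$. By Lemma 3, $f^2\in J(f)$ in all cases, and $f\in J(f)$ when $h\in\langle g_1,\ldots,g_p\rangle$.

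Conversely, set $y_0=\cdots=y_3=0$ in an identity $f=\sum_jq_j\frac{\partial f}{\partial X_j}$. The derivatives with respect to the $x_j$ and the $t_j$ vanish, and the other six become the generators of $\mathfrak{a}$. The converse part of Lemma 3 applies. $\square$

**REMARK 2.** The doubly exponential lower bounds of [10, 17] on the degrees of the $c_i$ therefore carry over to the polynomial vector fields $\xi$ satisfying $\xi(f)=f$, at the cost of only eight variables.

To reach degrees 3 and 4, we combine Lemma 3 with Section 3.

> **HARDINSTANCES**
>
> **Input:** $h,g_1,\ldots,g_p\in\mathbb{Q}[x_1,\ldots,x_m]$ with $p\ge2$.
>
> **Output:** a cubic $f$ and a quartic $F$.
>
> - Form $A=\mathbb{Q}[x_1,\ldots,x_m,t_1,t_2,v_1,v_2]/\mathfrak{a}$.
> - Using Remark 1, present $A$ by relations of degree at most 2 without constant terms. Number the variables so that the first three represent $v_1v_2$, $v_1^3$ and $v_2^3$.
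> - Let $w$ be the sum of the squares of these three variables.
> - Return the polynomials $f$ of Lemma 1 and $F$ of Lemma 2 for this presentation and this $w$.

**THEOREM 5.** *Deciding whether a polynomial with rational coefficients belongs to its gradient ideal is EXPSPACE-complete. So is each of the following promise problems.*

*a) Given a cubic $f$ such that $Q_f$ is $T$ or $T^2$, decide which.*

*b) Let $F$ be a coercive quartic, given as a sum of squares, whose only real critical point is a non-degenerate zero at the origin. Given that $Q_F$ is $T(T+\frac14)$ or $T^2(T+\frac14)$, decide which.*

*c) Fix $0<\varepsilon<1$. Given a cubic $f$ in $n$ variables such that $Q_f=T$ or $Q_f=T^\nu$ with $\nu>n^{1-\varepsilon}$, decide which.*

PROOF. Each problem amounts to testing whether $f\in J(f)$ or whether $F(4F+1)\in J(F)$. By Theorem 2, they lie in EXPSPACE.

The routine HARDINSTANCES runs in polynomial time. The algebra $A$ is non-zero, since the origin is a zero of $\mathfrak{a}$. The class of $w$ is that of $\rho$, and it is stationary because the partial derivatives of $\rho$ lie in $\mathfrak{a}$.

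By Lemma 3, the minimal polynomial of this class is $T$ if $h\in\langle g_1,\ldots,g_p\rangle$, and $T^2$ otherwise. Lemmas 1 and 2 and Theorem 2 now give the hardness of a) and b). The hardness of a) implies the first assertion.

For c), let $f$ be an instance of a) in $n_0$ variables, and put $q=n_0^{\lceil1/\varepsilon\rceil}$. Let $\tilde f=f_1+\cdots+f_q$ be the sum of $q$ copies of $f$ in disjoint variables. It has $n=qn_0$ variables, and $q\ge n^{1-\varepsilon}$.

In $M(\tilde f)=M(f)^{\otimes q}$ we have $f_i^2=0$ for all $i$. Hence $\tilde f^{\,q+1}=0$ and $\tilde f^{\,q}=q!\,f\otimes\cdots\otimes f$. So $Q_{\tilde f}=T$ if $Q_f=T$, and $Q_{\tilde f}=T^{q+1}$ if $Q_f=T^2$. $\square$

## 5. LOWER BOUNDS ON THE SIZE OF GRÖBNER BASES

We now bound from below the number of polynomials in the basis computed by CRITICALVALUES. We first relate this number to an invariant of the quotient algebra, and then make the invariant large.

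**An obstruction independent of the coordinates.** The *socle* of a local ring is the annihilator of its maximal ideal. A local $\mathbb{C}$-algebra $L$ is a *retract* of a local $\mathbb{C}$-algebra $R$ if there are local homomorphisms of $\mathbb{C}$-algebras $L\to R\to L$ whose composition is the identity.

**LEMMA 4.** *Let $L$ be a Noetherian local $\mathbb{C}$-algebra whose maximal ideal is generated by $m$ elements and whose socle has dimension at least $\sigma\ge2$. Let $\mathfrak{b}$ be an ideal of $\mathbb{Q}[Z]=\mathbb{Q}[Z_1,\ldots,Z_t]$. Suppose that $L$ is a retract of the completed local ring $R$ of $\mathbb{C}[Z]/\mathfrak{b}\mathbb{C}[Z]$ at some point $\zeta$. Then every Gröbner basis of $\mathfrak{b}$ has at least $\sigma^{1/m}$ elements.*

PROOF. Let $x=(x_1,\ldots,x_\mu)$ be a minimal system of generators of the maximal ideal $\mathfrak{m}$ of $L$. Then $\mu\le m$.

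Write the images of the $x_i$ in $R$ as combinations of the $Z_j-\zeta_j$. Write the images of the $Z_j-\zeta_j$ in $L$ as combinations of the $x_i$. The exterior powers of these two matrices define morphisms of Koszul complexes

$$K(x;L)\longrightarrow K(Z-\zeta;R)\longrightarrow K(x;L).$$

The composition is induced by a square matrix $\Pi$ over $L$ such that $\Pi x=x$. By minimality of $x$, the matrix $\Pi$ is the identity modulo $\mathfrak{m}$.

The top homology $H_\mu(x;L)$ is the socle of $L$. The composition acts on it by multiplication by $\det\Pi$, hence as the identity. Therefore $\dim H_\mu(Z-\zeta;R)\ge\sigma$.

Localization and completion at $\zeta$ do not change this Koszul homology. So it equals $\operatorname{Tor}_\mu^{\mathbb{C}[Z]}(\mathbb{C}[Z]/\mathfrak{b}\mathbb{C}[Z],\mathbb{C}_\zeta)$, where $\mathbb{C}_\zeta$ is the residue field at $\zeta$. If $\mathfrak{b}$ has a Gröbner basis with $N$ elements, Theorem 3 gives $\sigma\le\binom{N}{\mu}\le N^m$. $\square$

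**An algebra with a large socle.** We use the counter of Mayr and Meyer [10], in a form which has a short proof for an arbitrary base $d\ge2$. Put $e_k=d^{2^k}$.

Each level $k\ge0$ has twelve variables: four *states* $S,E,U,V$, four *selectors* $C_1,\ldots,C_4$, and four *counters* $B_1,\ldots,B_4$. When level $k$ is under discussion, a bar denotes a variable of level $k-1$.

The rules of level 0 are

$$SC_i\sim EC_iB_i^d\qquad(1\le i\le4).$$

For $k\ge1$, put

$$(\alpha_1,\ldots,\alpha_4)=(S,\,U,\,U\bar B_4,\,E),\qquad(\omega_1,\ldots,\omega_4)=(U,\,V,\,V\bar B_1,\,U).$$

The rules of level $k$ are

$$\alpha_i\sim\bar S\bar C_i,\qquad\omega_i\sim\bar E\bar C_i,\qquad VC_i\bar B_2\sim VC_i\bar B_3B_i\qquad(1\le i\le4).$$

We call the last four rules *transfers*. Two monomials are *equivalent* if one passes from one to the other by repeatedly replacing a divisor equal to one side of a rule by the other side.

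**LEMMA 5.** *Consider the rules of levels $0,\ldots,k$. Let $S,E,C_i,B_i$ be of level $k$, and let $\mu$ be a monomial in the counters of level $k$. The monomials equivalent to $SC_i\mu$ and divisible by $S$ or $E$ are exactly $SC_i\mu$ and $EC_iB_i^{e_k}\mu$.*

PROOF. The case $k=0$ is immediate. Let $k\ge1$ and $e=e_{k-1}$. By induction, $\alpha_j\sim\omega_j\bar B_j^e$ for each $j$, that is,

$$S\sim U\bar B_1^e,\qquad U\sim V\bar B_2^e,\qquad U\bar B_4\sim V\bar B_1\bar B_3^e,\qquad E\sim U\bar B_4^e.\tag{5}$$

The second equivalence, followed by $e$ transfers and the third equivalence, gives $UC_i\bar B_1\sim UC_i\bar B_4B_i^e$. Hence

$$SC_i\sim UC_i\bar B_1^e\sim UC_i\bar B_4^eB_i^{e^2}\sim EC_iB_i^{e^2}.$$

Conversely, consider a chain of replacements from $SC_i\mu$ to a monomial divisible by $S$ or $E$. Call a monomial *visible* if it is the product of one state of level $k$, of $C_i$, and of counters of levels $k$ and $k-1$.

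Each side of a rule of level less than $k$ contains a state of level less than $k$. So only rules of level $k$ apply to a visible monomial. A transfer gives a visible monomial again. Any other step gives $\bar S\bar C_j\nu\kappa$ or $\bar E\bar C_j\nu\kappa$. Here $\nu$ is a monomial in the counters of level $k-1$, and $\kappa$ is the product of $C_i$ and of counters of level $k$.

Rules of lower level leave $\kappa$ unchanged and create no state of level $k$. The chain must therefore use a rule of level $k$ again. Just before it does so, the monomial is $W\kappa$, with $W$ divisible by $\bar S$ or $\bar E$.

Apply the induction hypothesis to $W$ in the first case, and to $W\bar B_j^e$ in the second. It shows that $W$ equals $\bar S\bar C_j\nu$ (respectively $\bar E\bar C_j\nu$), or is obtained from it by one exchange of $\bar S\bar C_j$ with $\bar E\bar C_j\bar B_j^e$. So the next monomial is visible. It equals the previous visible monomial or differs from it by one of the exchanges (5).

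It follows that the last monomial of the chain is visible, and that it is reached from $SC_i\mu$ by exchanges (5) and transfers of index $i$. These moves fix the exponent of $B_l$ for $l\ne i$. They also preserve the two weighted degrees below, in which unlisted variables have weight 0.

| | $S$ | $E$ | $U$ | $\bar B_1$ | $\bar B_2$ | $\bar B_3$ | $\bar B_4$ | $B_i$ |
|---|---|---|---|---|---|---|---|---|
| first weight | $2e$ | $2e$ | $e$ | 1 | 1 | 1 | 1 | 0 |
| second weight | 0 | $-e^2$ | 0 | 0 | 0 | $-1$ | $-e$ | 1 |

The first weight shows that the last monomial contains no counter of level $k-1$. The second then shows that it is $SC_i\mu$ or $EC_iB_i^{e^2}\mu$. $\square$

Fix $k\ge1$. With variables of level $k$, put $\gamma=EC_1$ and $b=B_1$. Let $\mathcal{C}$ be the quotient of the polynomial ring over $\mathbb{Q}$ in the variables of levels $0,\ldots,k$ by the following polynomials:

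- the difference of the two sides of each rule;
- the state $S$ of level $k$;
- the monomials $\gamma\xi$, for every variable $\xi\ne b$.

Let $\mathcal{C}'$ be a second copy of $\mathcal{C}$, with corresponding elements $\gamma'$ and $b'$. With two new variables $a,a'$, define

$$A_{k,d}=(\mathcal{C}\otimes\mathcal{C}')[a,a']\,/\,\langle\gamma\gamma'(ab-a'b')\rangle.$$

This presentation has $24k+26\le50k$ variables and $48k+33\le81k$ relations. Each relation has at most two terms and no constant term.

**LEMMA 6.** *The elements of $A_{k,d}$ annihilated by all the variables form a space of dimension at least $e_k-1$.*

PROOF. Write $e=e_k$. A quotient of a polynomial ring by differences of monomials has the equivalence classes of monomials as a basis. Dividing further by some monomials kills exactly the classes that contain a multiple of one of them.

Since $\gamma b^e\sim SC_1$, we have $\gamma b^e=0$ in $\mathcal{C}$. Now let $W$ be equivalent to $\gamma b^{e-1}$ and divisible by $S$ or $E$. By Lemma 5, $Wb$ is $SC_1$ or $\gamma b^e$, so $W=\gamma b^{e-1}$. This is a multiple neither of $S$ nor of any $\gamma\xi$ with $\xi\ne b$. Hence $\gamma b^{e-1}\ne0$ in $\mathcal{C}$.

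The ideal $\gamma\mathcal{C}$ is thus isomorphic, as a module, to $\mathbb{Q}[b]/\langle b^e\rangle$, with the other variables acting by zero. Consequently, the ideal generated by $\gamma\gamma'$ in $A_{k,d}$ is isomorphic to

$$\mathcal{N}=\mathbb{Q}[a,a',b,b']/\langle b^e,\ b'^{\,e},\ ab-a'b'\rangle,$$

again with the other variables acting by zero.

For $0\le j\le e-2$, consider the element

$$\tau_j=a^jb^{e-1}b'^{\,e-1-j}=a'^{\,j}b^{e-1-j}b'^{\,e-1}\in\mathcal{N}.$$

The first expression shows that $\tau_j$ is annihilated by $b$ and, using $a'b'=ab$, by $a'$. The second shows that it is annihilated by $b'$ and $a$.

The class of $\tau_j$ under the rule $ab\sim a'b'$ consists of the monomials $a^{j-l}a'^{\,l}b^{e-1-l}b'^{\,e-1-j+l}$ with $0\le l\le j$. None of them is a multiple of $b^e$ or $b'^{\,e}$, and different values of $j$ give different classes. So $\tau_0,\ldots,\tau_{e-2}$ are linearly independent. $\square$

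**The polynomials.** A real polynomial is *strongly convex* if its Hessian matrix is everywhere at least a fixed positive multiple of the identity.

**THEOREM 6.** *There is a constant $r_0$ with the following property. For all integers $D\ge3$ and $n\ge r\ge r_0$, there exists $f\in\mathbb{Q}[X_1,\ldots,X_n]$ of degree $D$ such that:*

*a) the critical locus of $f$ has dimension at most $r$;*

*b) for every isomorphism $M(f)\cong\mathbb{Q}[Z_1,\ldots,Z_t]/\mathfrak{b}$ and every monomial ordering, every Gröbner basis of $\mathfrak{b}$ has at least $D^{n2^{r/4000}}$ elements.*

*In particular, b) applies to $\mathfrak{b}=J(f)$ and to $\mathfrak{b}=\langle f-T\rangle+J(f)$. If $D$ is even, $f$ can be taken strongly convex.*

PROOF. Assume $r\ge3000$, and put

$$k=\lfloor r/3000\rfloor,\qquad\ell=\lfloor n/32\rfloor,\qquad d=(D-1)^\ell.$$

*Construction.* We first present $A_{k,d}$ by relations of degree at most $D-1$. For each of the eight counters $\beta_0$ of level 0, introduce auxiliary variables $\beta_1,\ldots,\beta_\ell$ with defining relations $\beta_j-\beta_{j-1}^{D-1}$, and replace $\beta_0^d$ by $\beta_\ell$.

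The original relations now have degree at most 6. By Remark 1, at most eight further auxiliary variables per relation bring them to degree at most 2. In total, there are at most $8\ell+648k$ auxiliary variables.

Let $g_1,\ldots,g_p$ be all the relations, original and defining. The polynomial $\sum_iy_ig_i$ has degree $D$, and its number of variables is at most

$$50k+81k+2(8\ell+648k)=16\ell+1427k\le n-1.$$

Add squares of new variables to it to obtain a polynomial $f_0$ in exactly $n-1$ variables, which we denote by $X$. Put $f=f_0+u^2$, where $u$ is one more variable.

*Dimension.* At a critical point of $f_0$, the added variables and all the $g_i$ vanish. So the auxiliary variables are determined by the original ones.

The derivative of $f_0$ with respect to an auxiliary variable determines the multiplier $y_i$ of its defining relation, once the multipliers of the later defining relations and of the original relations are known. By descending induction, a critical point is determined by at most $50k+81k\le r$ of its coordinates. This proves a) for $f_0$ and for $f$.

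*Size.* Let $L$ be the completion of $A_{k,d}\otimes\mathbb{C}$ at the origin. Its maximal ideal is generated by at most $50k$ elements. By Lemma 6 and the exactness of completion, its socle has dimension at least $e_k-1$.

Apply Lemma 1 with $w=0$ and $\eta_i=0$. Both homomorphisms respect the origins. So $L$ is a retract of the completed local ring $R$ of $M(f_0)\otimes\mathbb{C}=M(f)\otimes\mathbb{C}$ at the origin. By Lemma 4, every Gröbner basis as in b) has at least

$$(e_k-1)^{1/(50k)}\ \ge\ (D-1)^{\ell2^k/(100k)}\ \ge\ D^{\,n2^k/(12800k)}$$

elements. Here we used $e_k-1\ge\sqrt{e_k}$, $D-1\ge\sqrt D$ and $\ell\ge n/64$. Once $r$ exceeds an absolute constant, $2^k/(12800k)\ge2^{r/4000}$. This proves b).

*Convexity.* Now let $D=2q$, so that $q\ge2$. For a positive integer $N$ and a point $c\in\mathbb{Q}^{n-1}$ with $\|c\|\le1$, take instead

$$f=f_0(X)+N\theta^q,\qquad\theta=1+u^2+\sum_j(X_j-c_j)^2.$$

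On $\mathbb{R}^n$, the Hessian of $\theta^q$ is at least $D\theta^{q-1}$ times the identity. The entries of the Hessian of $f_0$ have degree at most $2q-2$. Its norm is therefore at most $K\theta^{q-1}$, for a constant $K$ independent of $c$. Fix $N$ with $ND\ge K+1$. Then $f$ is strongly convex of degree $D$, for every such $c$.

To check a), put $\kappa=ND\theta^{q-1}$. The critical points of $f$ are given by

$$\kappa u=0,\qquad\operatorname{grad}f_0(X)+\kappa(X-c)=0.$$

If $\theta=0$, then $X$ is a critical point of $f_0$ and $u$ takes at most two values. These points form a set of dimension at most $r$.

If $\theta\ne0$, then $\kappa\ne0$ and $u=0$, so that

$$c=X+\kappa^{-1}\operatorname{grad}f_0(X),\qquad\kappa=ND\Big(1+\kappa^{-2}\sum_j\Big(\frac{\partial f_0}{\partial X_j}\Big)^2\Big)^{q-1}.$$

The second equation does not involve $c$, and has finitely many solutions $\kappa$ for each $X$. It thus defines a variety of dimension at most $n-1$ in the coordinates $(X,\kappa)$. The first equation defines a map from this variety to $\mathbb{C}^{n-1}$, whose fibers are finite outside a proper Zariski-closed subset. Choosing a rational $c$ in the unit ball outside this subset gives a).

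To check b), let $u_0\in\mathbb{C}$ satisfy $u_0^2=-1-\|c\|^2$. Since $u_0\ne0$, the functions $(X,\theta)$ are local analytic coordinates centered at $(0,u_0)$. The gradient ideal does not depend on the local coordinates, and in these coordinates $f=f_0(X)+N\theta^q$. So the completed local ring of $M(f)\otimes\mathbb{C}$ at this point is $R[\theta]/\langle\theta^{q-1}\rangle$. It has $R$, and hence $L$, as a retract. Lemma 4 gives the same bound as before. $\square$

**REMARK 3.** By [11], the reduced Gröbner basis computed by CRITICALVALUES has degree, and hence cardinality, at most $D^{n^{\mathcal{O}(1)}2^{\mathcal{O}(r)}}$ when the critical locus has dimension at most $r$. For $D\ge3$ and $n\ge r\ge r_0$, its worst-case cardinality is therefore $D^{n^{\Theta(1)}2^{\Theta(r)}}$. For even $D$, the same holds within the class of strongly convex polynomials.
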